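\documentclass[11pt]{article}
\usepackage{fullpage,parskip,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hcD}{\widehat{\mathcal{D}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\ldce}{\underline{\mathsf{dCE}}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\diam}{\mathrm{diam}}

\title{Tolerant Multiclass Calibration Testing and\\ Wasserstein Estimation in Nearly-Linear Time}
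\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Jambulapati, Tian and Yang showed that the calibration of a binary predictor can be tested in nearly-linear time, and proposed $k$-class prediction as a future direction. We determine the time and sample complexity of tolerant calibration testing for every fixed $k$, up to logarithmic factors. We estimate the lower distance to calibration, measured in any norm, to additive error $\eps$ in time $\tO(\eps^{-\max(2,k-1)})$, and we show that nearly this many samples are necessary. The resulting tester runs in nearly-linear time and loses no constant factor between its two thresholds.

The same algorithm approximates the $1$-Wasserstein distance between two $n$-point distributions on $[0,1]^d$ to the statistical accuracy $n^{-1/d}$ in time $n\cdot\mathrm{polylog}(n)$, for every fixed $d\ge2$ and every norm. For the Euclidean norm, the earlier algorithms we know of are polynomially slower at this accuracy. Our main tools are a stochastic primal-dual method in which each Lipschitz constraint costs time proportional to its length, and a geometric construction showing that constraints of small total length suffice in every norm.
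\end{abstract}

\section{Introduction}\label{sec:intro}

Classifiers used in medicine, forecasting and vision usually report a probability for each of several outcomes. Anyone acting on such a report needs the probabilities to agree with actual frequencies, and modern models often fail this requirement \cite{GPSW17}. Formally, let $\Delta^k$ be the probability simplex on $k$ classes, and let $\cD$ be the joint distribution of a prediction $v\in\Delta^k$ and an outcome $y\in[k]$. We call $\cD$ \emph{calibrated} if
\[\Pr[y=i\mid v]=v_i\quad\text{for all }i\in[k].\]

To measure departures from this condition we use the following notion. It was introduced for $k=2$ by B{\l}asiok, Gopalan, Hu and Nakkiran \cite{BGHN23}, and extended to all $k$ by Gopalan, Hu and Rothblum \cite{GHR24}. The usual choice of norm is $\ell_1$, but we allow any fixed norm.

\begin{definition}[Lower distance to calibration]\label{def:ldtc}
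The \emph{lower distance to calibration (LDTC)} of $\cD$ is $\ldce(\cD):=\inf\E\norm{u-v}$. The infimum is over joint distributions of $(u,v,y)\in\Delta^k\times\Delta^k\times[k]$ such that $(v,y)\sim\cD$ and $(u,y)$ is calibrated.
\end{definition}

Hu, Jambulapati, Tian and Yang \cite{HJTY24} asked how quickly this distance can be tested from samples. The $k$-class form of their problem is as follows.

\begin{definition}[Tolerant calibration testing]\label{def:testing}
Let $0\le\eps_2<\eps_1\le1$. An \emph{$(\eps_1,\eps_2)$-tolerant tester} receives $n$ independent draws from $\cD$. With probability at least $\frac23$, it must accept if $\ldce(\cD)\le\eps_2$ and reject if $\ldce(\cD)\ge\eps_1$.
\end{definition}

For $k=2$, they gave a tester with running time $O(n\log^2n)$ when $\eps_1>4\eps_2$, and a sample-optimal tester with running time $O(n^2\log n)$ for arbitrary thresholds. They singled out larger $k$ as a direction for future work. Their faster algorithm is a dynamic program over the sorted predictions, and it has no evident analog once the predictions leave the line.

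\subsection{Our results}\label{ssec:results}

Our main result is that tolerant testing takes nearly-linear time for every fixed number of classes and arbitrarily close thresholds.

\begin{theorem}[Informal, see Theorems~\ref{thm:test} and~\ref{thm:lower}]\label{thm:intro_test}
Fix $k\ge2$ and a norm, and let $\eps=\eps_1-\eps_2$. There is an $(\eps_1,\eps_2)$-tolerant tester whose sample complexity and running time are both
\[\tO\big(\eps^{-\max(2,\,k-1)}\big).\]
Up to logarithmic factors, this many samples are necessary whenever $\eps_1/\eps_2$ is a fixed constant, however large.
\end{theorem}

The main content of Theorem~\ref{thm:intro_test} is the running time for $k\ge3$. Write $d=k-1$, so that $n\approx\eps^{-d}$. The linear program of \cite{HJTY24}, written for $k$ classes, has about $n^2$ variables, and their first-order method makes about $1/\eps$ passes over it. Even on a formulation of size $O(n)$, that many passes would cost $n^{1+1/d}$. Minimum-cost flow algorithms do not apply directly, because the calibration constraint at each point couples $k$ different flows.

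Our algorithm also solves a basic problem in computational optimal transport. Let $W_1(\mu,\nu)$ be the $1$-Wasserstein distance, that is, the least value of $\E\norm{v-v'}$ over couplings of $v\sim\mu$ and $v'\sim\nu$.

\begin{theorem}[Informal, see Corollary~\ref{cor:w1}]\label{thm:intro_w1}
Fix $d\ge2$ and a norm on $\R^d$. The $1$-Wasserstein distance between two $n$-point distributions on $[0,1]^d$ can be approximated to additive error $n^{-1/d}$ in time $\tO(n)$. The same holds for the optimal value of the $W_1$ barycenter problem with any fixed number of distributions.
\end{theorem}

For $d\ge3$, the sampling error of the empirical Wasserstein distance has order $n^{-1/d}$ \cite{Dud69}, and no estimator improves on this by more than a logarithmic factor \cite{Lia19,NR22}. Theorem~\ref{thm:intro_w1} therefore attains the minimax rate, up to that factor, in little more than the time needed to read the data. For $d=2$, it gives the Euclidean earth mover's distance between two $n$-pixel images to within one pixel width in time $\tO(n)$.

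Our constants and powers of logarithms depend on $k$, and some exponential dependence on $k$ is unavoidable \cite{GHR24}. We do not claim optimality for non-tolerant testing, where $\eps_2=0$. The results are asymptotic, and we have not implemented the algorithm.

\subsection{Our techniques}\label{ssec:techniques}

By duality, $\ldce(\cD)$ is the supremum of $\E f_y(v)$ over $1$-Lipschitz functions $f_1,\dots,f_k$ satisfying $\sum_yu_yf_y(u)\le0$ for all $u\in\Delta^k$. We discretize at spacing $1/m\approx\eps$, so our time budget for $d\ge2$ is about $m^d$. We view the problem as a game in which one player chooses the functions and the other chooses a violated constraint. We play $T=m^d$ rounds, each using one data point and one sampled constraint.

\paragraph{The function player.} This player runs online gradient ascent in a multiscale basis. A round changes $O(\log m)$ coefficients, and the average regret against Lipschitz functions is $\tO(1/m)$. The iterates may be infeasible, but they are always $O(\log m)$-Lipschitz.

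\paragraph{The constraint player.} This player runs multiplicative weights. Every weight can change in every round, so we cannot afford to keep the weights current. However, the game is so long that a step size of $m/T$ suffices. Since the iterates are nearly Lipschitz, the constraint $f_y(z)-f_y(z')\le\norm{z-z'}$ has payoff of magnitude $\tO(\norm{z-z'})$. Its log-weight therefore moves by only $\tO(m\norm{z-z'})$ during the entire game. We refresh it that many times, and correct for staleness by rejection sampling. The work is $\tO(m)$ times the \emph{total length} of the constraints. The calibration constraints are handled similarly, by storing each weight relative to that of a nearby point.

\paragraph{Constraints of small total length.} We thus need a graph of total length $\tO(m^{d-1})$ whose paths of $O(\log m)$ edges reproduce all distances to additive error $\tO(1/m)$. This is barely more than the length of the grid itself. For $\ell_1$ on a cube, dyadic intervals on axis-parallel lines work. The Euclidean norm needs $m^{(d-1)/2}$ directions, and a full set of grid lines in each direction is far too long. The remedy is that a path of length $L$, in grid units, can move sideways by $\sqrt L$ at constant extra cost. Long edges need many directions but few positions, and the two effects cancel. We prove that they cancel in every norm, by a volume argument in the dual ball (Lemma~\ref{lem:volume}).

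\subsection{Related work}\label{ssec:related}

\paragraph{Calibration.} Hartline, Hu and Wu \cite{HHW25} improved non-tolerant binary testing to linear time. Gopalan, Stavropoulos, Talwar and Tankala \cite{GSTT26} related the LDTC to an earth mover's distance, and Qiao \cite{Qia26} proved hardness results for the unrelaxed distance to calibration. For multiple classes, \cite{GHR24} proved an exponential sample lower bound and studied weaker notions of calibration, while \cite{LHHD23} gave optimal tests for the expected calibration error under smoothness assumptions. We make no assumption on $\cD$.

\paragraph{Optimal transport.} Sampling bounds for earth mover's distance appear in \cite{DNNR11}. Our lower bound adapts the moment matching approach to Wasserstein estimation \cite{Lia19,NR22}; see also \cite{KW26}. Geometric approximation schemes \cite{She17,KNP19,FL20} and preconditioned grid methods \cite{JLLO19} take time nearly linear in the input size multiplied by a power of $1/\eps$. This is superlinear at $\eps=n^{-1/d}$. For two distributions and the $\ell_1$ norm, minimum-cost flow on a grid \cite{CKL22} already gives time $n^{1+o(1)}$.

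\paragraph{Sources of our tools.} Playing a game with sampled strategies goes back to \cite{GK95}. Data structures for such methods are developed in \cite{CJST20}, and rejection sampling from stale Gibbs weights is used in \cite{BGJST23}. The function player is a form of online chaining \cite{GG15}. As in \cite{HJTY24}, we replace hard constraints by a penalty and use a segment tree. The Euclidean $L\times\sqrt L$ scaling appears in directional multipole methods \cite{EY07} and in Steiner trees and spanners \cite{Sol15,BT22}. Our lenses are relatives of Macbeath regions, and Lemma~\ref{lem:volume} is close to the primal-polar volume relation of \cite{AAFM22}. To our knowledge, the graph of Proposition~\ref{prop:spanner} and the solver whose cost is governed by its total length are new.

\section{Preliminaries}\label{sec:prelims}

Constants in $O(\cdot)$ may depend on the dimension, the number of labels and the norm, and $\tO(\cdot)$ also hides logarithmic factors. Lengths and Lipschitz constants refer to $\norm\cdot$. We charge unit time for real arithmetic (including floors and exponentials), for drawing a uniform random number, and for evaluating the norm. Throughout, $m=2^J$ for an integer $J\ge1$, and $\bar d:=\max(d,2)$.

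We treat our two applications together. Given $\Omega\subseteq[0,1]^d$, a map $a:\Omega\to\Delta^q$ and a distribution $\cD$ on $\Omega\times[q]$, let
\[\cost(\cD):=\inf\big\{\E\norm{u-v}\ :\ u\in\Omega,\ (v,y)\sim\cD,\ \Pr[y=i\mid u]=a_i(u)\text{ for all }i\in[q]\big\}.\]
We always work in one of the following two cases.
\begin{itemize}
\item[(C)] \emph{Calibration.} Here $q=k=d+1$, $\Omega=\{u\ge0:\sum_iu_i\le1\}$ and $a(u)=(u,1-\sum_iu_i)$. We identify $\Omega$ with $\Delta^k$ through $a$ and use the induced norm. Then $\cost(\cD)=\ldce(\cD)$.
\item[(B)] \emph{Barycenters.} Here $\Omega=[0,1]^d$, $a$ is a constant $\lambda\in\Delta^q$, and $\cD$ draws $y\sim\lambda$ and then $v\sim\mu_y$. The constraint says that $u$ is independent of $y$, so $\cost(\cD)=\inf_\nu\sum_y\lambda_yW_1(\mu_y,\nu)$. For $\lambda=(\frac12,\frac12)$, this equals $\frac12W_1(\mu_1,\mu_2)$ by the triangle inequality.
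\end{itemize}

Let $\diam$ be the diameter of $\Omega$. Let $\cL$ be the set of tuples $f=(f_1,\dots,f_q)$ of $1$-Lipschitz functions from $\R^d$ to $[-2\,\diam,2\,\diam]$. Let $\cF$ consist of those $f\in\cL$ with $\ip{a(u)}{f(u)}\le0$ for all $u\in\Omega$. The next lemma extends the binary duality of \cite{BGHN23}.

\begin{lemma}\label{lem:dual}
$\cost(\cD)=\sup_{f\in\cF}\E_{\cD}f_y(v)$.
\end{lemma}
\begin{proof}
For $f\in\cF$ and a feasible $(u,v,y)$, we have $\E f_y(u)=\E\ip{a(u)}{f(u)}\le0$. Hence $\E f_y(v)\le\E\norm{u-v}$.

For the converse, consider the payoff $\E_\Pi[\norm{u-v}+s_y(u)-\ip{a(u)}{s(u)}]$. Here $s:\Omega\to\R^q$ is continuous, and $\Pi$ ranges over the weakly compact convex set of laws of $(u,v,y)$ with $(v,y)\sim\cD$. The supremum over $s$ is $\E_\Pi\norm{u-v}$ if $\Pi$ is feasible, and is infinite otherwise. Sion's minimax theorem gives $\cost(\cD)=\sup_s\E_\cD f_y(v)$, where
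\[f_y(v):=\min_{u\in\Omega}\big\{\norm{u-v}+s_y(u)-\ip{a(u)}{s(u)}\big\}.\]
These functions are $1$-Lipschitz, and choosing $u=v$ shows that $\ip{a(v)}{f(v)}\le0$ on $\Omega$. It remains to bound them on $\Omega$ without lowering the objective. We can then clip them outside $\Omega$.

In case (C), the constraint at the $y$th vertex of $\Omega$ gives $f_y\le\diam$ on $\Omega$. Replace each $f_y$ by $\max(f_y,-\diam)$. To check the constraint at $u$, let $Y=\{y:f_y(u)<-\diam\}$ and $t=\sum_{y\in Y}a_y(u)$. The cases $t\in\{0,1\}$ are immediate. Otherwise write $u=(1-t)u'+tu''$, with $a(u')$ supported outside $Y$ and $a(u'')$ supported on $Y$. Since $\norm{u-u'}\le t\cdot\diam$, the new constraint value is
\[(1-t)\ip{a(u')}{f(u)}-t\cdot\diam\le(1-t)\norm{u-u'}-t\cdot\diam\le0.\]

In case (B), we may assume that the objective is nonnegative, since otherwise $f=0$ is better. Adding a constant vector orthogonal to $\lambda$ changes neither the objective nor the constraints. So we may assume that all the $f_y(0)$ equal one number $t\le0$. A nonnegative objective forces $t\ge-\diam$, and hence $|f_y|\le2\,\diam$ on $\Omega$.
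\end{proof}

We use two standard regret bounds. Both hold for arbitrary sequences.

\begin{lemma}[\cite{Zin03}; Theorem 2.2, \cite{CL06}]\label{lem:regret}
\leavevmode
\begin{enumerate}
\item Let $\Theta$ be a compact convex set that contains $0$ and lies in the Euclidean ball of radius $r$ about $0$. Let $\ell_1,\dots,\ell_T$ be affine with $\norm{\nabla\ell_t}_2\le G$. Projected gradient ascent from $\theta^1=0$ with step size $r/(G\sqrt T)$ satisfies $\sum_t(\ell_t(\theta)-\ell_t(\theta^t))\le rG\sqrt T$ for all $\theta\in\Theta$.
\item Let $g^1,\dots,g^T\in[-B,B]^M$ and $\beta>0$, and define $p^t\in\Delta^M$ by $p^t_i\propto\exp(\beta\sum_{s<t}g^s_i)$. Then $\max_i\sum_tg^t_i-\sum_t\ip{p^t}{g^t}\le\beta^{-1}\ln M+\beta B^2T/2$.
\end{enumerate}
\end{lemma}

\section{Light spanners for arbitrary norms}\label{sec:spanner}

In this section, we build the graph on which the Lipschitz constraints will be enforced. Section~\ref{ssec:lens} develops the geometry, and Section~\ref{ssec:construction} uses it to prove the following.

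\begin{proposition}\label{prop:spanner}
There is a constant $R\ge1$ such that, in time $O(m^dJ)$, we can construct a graph with vertices in $[-R,R]^d$ and the following properties.
\begin{enumerate}
\item It has $O(m^dJ)$ edges, of total length $O(m^{d-1}J)$.
\item For all $v,v'\in[0,1]^d$, either $\norm{v-v'}=O(1/m)$, or there is a path with at most $2J$ edges and length at most $\norm{v-v'}+O(J/m)$ whose endpoints are within $O(1/m)$ of $v$ and $v'$ respectively.
\end{enumerate}
\end{proposition}

For the rest of this section we scale the cube to $[0,m]^d$. We also multiply the norm by a constant so that $\norm x\le\frac1{16}\norm x_\infty$.

\subsection{Lenses}\label{ssec:lens}

For $w\ne0$, define the \emph{lens}
\[S(w):=\big\{x\in\R^d:\ \norm x\le\norm w,\ \ \norm{w+x}+\norm{w-x}-2\norm w\le1\big\}.\]
It describes how far the midpoint of a segment with displacement $2w$ can move at unit extra cost. The lens is a convex body symmetric about $0$, and it contains $w$. If $\norm w\ge\frac12$, it contains the ball of radius $\frac12$.

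Let $B^*$ be the unit ball of the dual norm. We say that $\xi\in B^*$ \emph{norms} $w$ if $\ip\xi w=\norm w$.

\begin{lemma}\label{lem:lens}
Let $\xi$ norm $w\ne0$, and let $\ex(z):=\norm z-\ip\xi z$.
\begin{enumerate}
\item If $t\in[0,1]$ and $x\in tS(w)$, then $\ex(w+x)\le t$.
\item $S(w/2)\subseteq S(w)\subseteq2S(w/2)$.
\item If $w'\in w+\frac14S(w)$, then $\frac14S(w)\subseteq S(w')\subseteq2S(w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $\ex$ is convex and nonnegative, vanishes at $w$, and has the same second differences as the norm. So $\ex(w+x)+\ex(w-x)\le1$ for $x\in S(w)$, and convexity gives the first claim.

For the second claim, let $h_w(x)=\norm{w+x}+\norm{w-x}-2\norm w$. Homogeneity and convexity give $h_w(x)=2h_{w/2}(x/2)\le h_{w/2}(x)$, which implies both inclusions.

For the third claim, write $w'=w+x$, so that $\frac34\norm w\le\norm{w'}\le\frac54\norm w$. If $z\in\frac14S(w)$, then $\norm z\le\norm{w'}$, and $\ex(w'\pm z)\le\frac12$ by the first claim. Hence $z\in S(w')$. Conversely, let $z\in S(w')$. Then $\ex(w'+z)+\ex(w'-z)\le1+2\ex(w')\le\frac32$. The point $w\pm z/2$ is the midpoint of $w-x$ and $w'\pm z$, so
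\[\ex(w+z/2)+\ex(w-z/2)\le\ex(w-x)+\tfrac34\le1.\]
Since also $\norm{z/2}\le\norm w$, we get $z/2\in S(w)$.
\end{proof}

We will discretize both the position and the displacement of an edge at the resolution of its lens. The number of edges is therefore controlled by the following integral.

\begin{lemma}\label{lem:volume}
For all $L\ge\frac12$, we have $\displaystyle\int_{\norm w\ge L}\frac{dw}{\vol(S(w))^2}=O(1/L)$.
\end{lemma}
\begin{proof}
Fix $w$ with $\norm w\ge L$, let $\xi_w$ norm $w$, and consider the cap
\[C(w):=\{\xi\in B^*:\ip\xi w\ge\norm w-1\}.\]
It contains $\xi_w+(B^*-\xi_w)/(2\norm w)$, so it is a convex body. Let $c_w+E_w$ be its inscribed ellipsoid of maximum volume, where $E_w$ is centered at $0$. John's theorem gives $C(w)\subseteq c_w+dE_w$. We write $E_w^\circ$ for the polar ellipsoid, and recall that $\vol(E_w)\vol(E_w^\circ)$ depends only on $d$.

We first show that $\frac1{2d}E_w^\circ\subseteq S(w)$. Any $x\in\frac1{2d}E_w^\circ$ satisfies $|\ip{\xi-\xi'}x|\le1$ for all $\xi,\xi'\in C(w)$. Applied to the scaled copy of $B^*$ inside $C(w)$, this gives $\norm x\le\norm w$. Next, let $\xi\in B^*\setminus C(w)$ and $h=\ip{\xi_w-\xi}w>1$. Then $\xi_w+(\xi-\xi_w)/h\in C(w)$. Therefore $|\ip{\xi-\xi_w}x|\le h$, and so $\ip\xi{w\pm x}\le\ip{\xi_w}{w\pm x}$. It follows that $w+x$ and $w-x$ are normed by some $\xi_+,\xi_-\in C(w)$, and
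\[\norm{w+x}+\norm{w-x}\le2\norm w+\ip{\xi_+-\xi_-}x\le2\norm w+1.\]
This proves the inclusion. In particular, $\vol(S(w))^{-2}=O(\vol(E_w)/\vol(E_w^\circ))$.

For $\xi\in B^*$, let $W(\xi):=\{w':\norm{w'}\ge L,\ \xi\in C(w')\}$. Suppose that $\xi\in c_w+\frac12E_w$ and $w'\in W(\xi)$. For each $\zeta\in\frac12E_w$ we have $\xi+\zeta\in B^*$, so $\ip\zeta{w'}\le\norm{w'}-\ip\xi{w'}\le1$. Thus $W(\xi)\subseteq2E_w^\circ$ for every such $\xi$, which gives
\[\frac{\vol(E_w)}{\vol(E_w^\circ)}\le4^d\int_{C(w)}\frac{d\xi}{\vol(W(\xi))}.\]
Integrate over $\norm w\ge L$ and exchange the order of integration. For fixed $\xi$, the variable $w$ ranges over $W(\xi)$, so the inner integral is at most $1$. Moreover, $W(\xi)$ is empty unless $\xi$ has dual norm at least $1-1/L$. The set of such $\xi\in B^*$ has volume at most $\frac dL\vol(B^*)$.
\end{proof}

\subsection{Construction of the spanner}\label{ssec:construction}

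We need two elementary subroutines. All parallelepipeds in the next lemma are centered at $0$.

\begin{lemma}\label{lem:subroutines}
Let $\kappa:=96d$.
\begin{enumerate}
\item Given $w$ with $1\le\norm w\le m$, we can find in time $O(J)$ a parallelepiped $P_w$ such that $16P_w\subseteq S(w)\subseteq\kappa P_w$.
\item Let $P,P'$ be parallelepipeds with $P\subseteq O(1)\cdot P'$, and let $\Gamma$ be the lattice generated by the sides of $P$. Any translate of $P'$ contains $O(\vol(P')/\vol(P))$ points of $\Gamma$, and they can be listed in that much time.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, maintain a basis of $\R^d$ contained in $S(w)$, starting from the standard basis. In the coordinates of this basis, $S(w)$ contains the unit $\ell_1$ ball. Test the $O(1)$ points $t\in\frac1{2d}\Z^d$ with $2\le\norm t_\infty\le4$ for membership in $S(w)$. If one belongs, substitute it for a basis vector $i$ with $|t_i|\ge2$. This at least doubles the absolute determinant, so it happens $O(J)$ times.

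If no tested point belongs, then $S(w)$ has no point with $\norm t_\infty=6$. Otherwise it would contain the $\ell_1$ ball of radius $\frac12$ about $t/2$, and that ball contains a tested point. We can therefore take $P_w=\{\norm t_\infty\le\frac1{16d}\}$.

For the second claim, the tiles $z+P$ with $z\in\Gamma$ that meet the translate lie in a constant dilate of it. This bounds their number. They form a connected set, so a graph search finds them all.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spanner}]
\emph{Anchors.} Let $\cW:=\{w\in\Z^d:1\le\norm w\le m\}$. While some $\alpha\in\cW$ is unassigned, declare it an \emph{anchor}, compute $P_\alpha$, and assign to it all unassigned vectors in $\cW\cap(\alpha+P_\alpha)$. For real $w$ with $\lfloor w\rfloor\in\cW$, let $\alpha(w)$ be the anchor of $\lfloor w\rfloor$. Since $\norm{w-\lfloor w\rfloor}\le\frac1{16}$, we have $w\in\alpha(w)+\frac14S(\alpha(w))$. Lemma~\ref{lem:lens} then gives
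\begin{equation}\label{eq:anchor}
\tfrac14S(\alpha(w))\subseteq S(w)\subseteq2S(\alpha(w)).
\end{equation}

The sets $B_\alpha:=\alpha+\frac1{9\kappa}S(\alpha)$ are disjoint for distinct anchors. Indeed, suppose that $z\in B_\alpha\cap B_{\alpha'}$ and that $\alpha$ was chosen first. Then $S(\alpha')\subseteq4S(z)\subseteq8S(\alpha)$, so $\alpha'-\alpha\in\frac1\kappa S(\alpha)\subseteq P_\alpha$. Hence $\alpha'$ would already have been assigned.

Disjointness has two consequences. First, $\sum_\alpha\vol(S(\alpha))=O(m^d)$, so by Lemma~\ref{lem:subroutines} the procedure takes time $O(m^dJ)$. Second, each $z\in B_\alpha$ satisfies $\norm z\ge\norm\alpha/2$ and $S(z)\subseteq2S(\alpha)$, so
\[\frac1{\vol(S(\alpha))}=O\Big(\int_{B_\alpha}\frac{dz}{\vol(S(z))^2}\Big).\]
Lemma~\ref{lem:volume} now gives $\sum_{\norm\alpha\ge L}1/\vol(S(\alpha))=O(1/L)$ for $L\ge1$. Summing over dyadic ranges of $\norm\alpha$ yields
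\begin{equation}\label{eq:sum}
\sum_\alpha\frac{\norm\alpha}{\vol(S(\alpha))}=O(J).
\end{equation}

\emph{Edges.} Call $(\alpha,\alpha')$ \emph{linked} if it equals $(\alpha(w),\alpha(w/2))$ for some $w$. Since $\lfloor w\rfloor$ determines $\lfloor w/2\rfloor$, one pass over $\cW$ finds all linked pairs. For a linked pair, \eqref{eq:anchor} and Lemma~\ref{lem:lens} give
\[\tfrac1{16}S(\alpha)\subseteq S(\alpha')\subseteq8S(\alpha).\]
As $\alpha'\in S(\alpha')$, the set $B_{\alpha'}$ lies in $16S(\alpha)$ and occupies a constant fraction of its volume. By disjointness, each $\alpha$ is linked to $O(1)$ anchors $\alpha'$.

Let $\Gamma_\alpha$ be the lattice generated by the sides of $P_\alpha$. Choose a constant $R_0$ such that $[-R_0m,R_0m]^d$ contains $[0,m]^d+P_\alpha$ for all $\alpha$. The points of each $\Gamma_\alpha$ in this cube are vertices. For each linked pair $(\alpha,\alpha')$, we join each such $z\in\Gamma_\alpha$ to the $O(1)$ points of $\Gamma_{\alpha'}\cap(z+4\kappa P_{\alpha'})$, adding these as vertices if necessary.

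By Lemma~\ref{lem:subroutines}, the anchor $\alpha$ contributes $O(m^d/\vol(S(\alpha)))$ edges, each of length $O(\norm\alpha)$. By \eqref{eq:sum} and $\norm\alpha\ge1$, the number of edges, their total length and the time to list them are all $O(m^dJ)$.

\emph{Paths.} Let $v,v'\in[0,m]^d$ with $\norm{v'-v}\ge4$. Put $w_j=2^{-j}(v'-v)$, and let $s$ be the largest index with $\norm{w_s}\ge2$. Then $1\le s\le J$. Consider the points
\[v+w_s,\ \dots,\ v+w_2,\ \ v+w_1=v'-w_1,\ \ v'-w_2,\ \dots,\ v'-w_s.\]
Round each point of index $j$ to the lattice $\Gamma_{\alpha(w_j)}$. By \eqref{eq:anchor}, this moves it by a vector in $P_{\alpha(w_j)}\subseteq\frac14S(w_j)$. In particular, the two ends are within distance $5$ of $v$ and $v'$.

A step between points of indices $j$ and $j+1$ equals $w_{j+1}$ before rounding. After rounding it equals $w_{j+1}+x$, where
\[x\in\tfrac14S(w_j)+\tfrac14S(w_{j+1})\subseteq S(w_{j+1}).\]
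The step lies in $2S(w_{j+1})\subseteq4\kappa P_{\alpha(w_{j+1})}$, so it is an edge. Let $\xi$ norm $v'-v$, so that it norms every $w_j$. By Lemma~\ref{lem:lens}, the length of each step exceeds its inner product with $\xi$ by at most $1$. These inner products telescope, so the path has length at most $\norm{v'-v}+10+2J$. Undoing the scaling completes the proof.
\end{proof}

\section{Lower distance to calibration}\label{sec:ldtc}

In this section, we give our algorithm for estimating $\cost(\cD)$. We reduce to a finite game in Section~\ref{ssec:game}, analyze a stochastic method for the game in Section~\ref{ssec:method}, and implement the method in Section~\ref{ssec:sampler}. Section~\ref{ssec:testing} derives our main results.

\subsection{A multiscale game}\label{ssec:game}

Let $Q=[-R,R]^d$. For $0\le j\le J$, divide $Q$ into cubes of side $h_j=2R\cdot2^{-j}$. Each of the $(2^j+1)^d$ grid nodes $c$ has a hat function
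\[\varphi_{j,c}(x):=\prod_{i\in[d]}\max\big(0,\,1-|x_i-c_i|/h_j\big).\]
At each point of $Q$, the hats of level $j$ sum to $1$, and at most $2^d$ of them are nonzero. For a large enough constant $\rho$, define
\[f^\theta_y:=\sum_{j=0}^J\sum_c\theta_{j,c,y}\,\varphi_{j,c},\qquad\Theta:=\big\{\theta:|\theta_{j,c,y}|\le\rho2^{-j}\text{ for all }j,c,y\big\}.\]

\begin{lemma}\label{lem:multiscale}
For $\theta\in\Theta$, each $f_y^\theta$ is bounded by $O(1)$ and is $O(J)$-Lipschitz on $Q$. For each $f\in\cL$, there is $\theta\in\Theta$ with $|f^\theta_y-f_y|=O(1/m)$ on $Q$ for all $y$.
\end{lemma}
\begin{proof}
The level $j$ part of $f_y^\theta$ is piecewise multilinear, with nodal values of size at most $\rho2^{-j}$ at spacing $h_j$. It is therefore bounded by $\rho2^{-j}$ and is $O(1)$-Lipschitz. Summing over $j$ gives the first claim.

For the second claim, let $I_j$ be the piecewise multilinear interpolant of $f_y$ at level $j$, and let $I_{-1}=0$. Then $|I_j-f_y|=O(2^{-j})$. The grids are nested, so $I_j-I_{j-1}$ is a combination of level $j$ hats. Its coefficients are its nodal values, which are $O(2^{-j})$. Using these coefficients gives $f_y^\theta=I_J$.
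\end{proof}

Let $U:=\Omega\cap\frac1m\Z^d$. We use a family $(g_i)_{i\in\cI}$ of affine functions of $\theta$, of three types.
\begin{itemize}
\item The \emph{null constraint} is $g_0=0$.
\item For each $y\in[q]$ and each orientation $(z,z')$ of an edge in Proposition~\ref{prop:spanner}, there is an \emph{edge constraint} $f_y^\theta(z)-f_y^\theta(z')-\norm{z-z'}$.
\item For each $u\in U$, there is a \emph{point constraint} $\ip{a(u)}{f^\theta(u)}$.
\end{itemize}
There are $O(m^dJ)$ constraints, each bounded by $O(1)$ on $\Theta$. On each level, the gradient of a constraint has $O(1)$ nonzero entries and $\ell_1$ norm at most $2$. Set $\Lambda:=2J+1$ and
\begin{equation}\label{eq:game}
V:=\max_{\theta\in\Theta}\Big\{\E_\cD f_y^\theta(v)-\Lambda\max_{i\in\cI}g_i(\theta)\Big\}.
\end{equation}

\begin{lemma}\label{lem:game}
$|V-\cost(\cD)|=O(J/m)$.
\end{lemma}
\begin{proof}
Approximate any $f\in\cF$ by $f^\theta$ as in Lemma~\ref{lem:multiscale}. This changes the objective by $O(1/m)$, and $\max_ig_i(\theta)=O(1/m)$. So Lemma~\ref{lem:dual} gives $V\ge\cost(\cD)-O(J/m)$.

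Conversely, fix $\theta\in\Theta$ and let $\delta=\max_ig_i(\theta)\ge0$. Let $u,v\in\Omega$. Sum the edge constraints along the path from Proposition~\ref{prop:spanner}, and use the $O(J)$ Lipschitz bound at its ends, or directly if $\norm{u-v}=O(1/m)$. This gives
\[f_y^\theta(v)\le f_y^\theta(u)+\norm{u-v}+2J\delta+O(J/m).\]
The function $\ip a{f^\theta}$ is $O(J)$-Lipschitz on $\Omega$, and rounding $u$ down to $\frac1m\Z^d$ yields a point of $U$. Hence $\ip{a(u)}{f^\theta(u)}\le\delta+O(J/m)$. For any feasible $(u,v,y)$ we have $\E f_y^\theta(u)=\E\ip{a(u)}{f^\theta(u)}$, and therefore
\[\E f_y^\theta(v)\le\E\norm{u-v}+\Lambda\delta+O(J/m).\qedhere\]
\end{proof}

\subsection{Stochastic primal-dual method}\label{ssec:method}

Set $T:=m^{\bar d}$ and $\beta:=m/T\le1/m$. The level $j$ block of $\Theta$ has Euclidean radius
\begin{equation}\label{eq:radius}
r_j:=\rho2^{-j}\sqrt{q(2^j+1)^d}=O\big(2^{j(d/2-1)}\big)=O\big(\sqrt T/m\big).
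\end{equation}
The algorithm starts from $\theta^1=0$ and performs the following steps for $t=1,\dots,T$.
\begin{enumerate}
\item Draw $(v_t,y_t)\sim\cD$.
\item Draw $i_t\sim p^t$, where $p_i^t\propto\exp(G_i(t))$ and $G_i(t):=\beta\sum_{s<t}g_i(\theta^s)$.
\item Let $\ell_t(\theta):=f^\theta_{y_t}(v_t)-\Lambda g_{i_t}(\theta)$. Take a gradient ascent step on $\ell_t$ from $\theta^t$, with step size $r_j/(3\Lambda\sqrt T)$ on level $j$. Clip the result to $\Theta$ to obtain $\theta^{t+1}$.
\end{enumerate}
It returns $\widehat V:=\frac1T\sum_t\ell_t(\theta^t)$.

\begin{lemma}\label{lem:accuracy}
With probability at least $1-1/m$, we have $|\widehat V-V|=O(J^2/m)$.
\end{lemma}
\begin{proof}
Let $\theta^\star$ attain the maximum in \eqref{eq:game}. Given the earlier rounds, the conditional mean of $\ell_t$ is
\[\bar\ell_t(\theta):=\E_\cD f_y^\theta(v)-\Lambda\sum_ip_i^tg_i(\theta).\]
The sequences $(\ell_t-\bar\ell_t)(\theta^t)$ and $(\ell_t-\bar\ell_t)(\theta^\star)$ are martingale differences bounded by $O(J)$. By Azuma's inequality, with probability at least $1-1/m$, both have averages of magnitude $O(J\sqrt{J/T})=O(J^2/m)$. We work on this event.

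On each level, $\nabla\ell_t$ has Euclidean norm at most $1+2\Lambda\le3\Lambda$. Since $\ell_t$ is affine and $\Theta$ is a product, we can apply Lemma~\ref{lem:regret} to each level separately. By \eqref{eq:radius}, the average regret is at most $\sum_j3\Lambda r_j/\sqrt T=O(J^2/m)$. Hence
\[\widehat V\ge\frac1T\sum_t\bar\ell_t(\theta^\star)-O(J^2/m)\ge V-O(J^2/m).\]

For the other direction, let $\bar\theta=\frac1T\sum_t\theta^t\in\Theta$. The second part of Lemma~\ref{lem:regret} gives
\[\frac1T\sum_t\sum_ip_i^tg_i(\theta^t)\ge\max_ig_i(\bar\theta)-\frac{\ln|\cI|}{\beta T}-O(\beta)=\max_ig_i(\bar\theta)-O(J/m).\]
Therefore $\widehat V\le\E_\cD f_y^{\bar\theta}(v)-\Lambda\max_ig_i(\bar\theta)+O(J^2/m)\le V+O(J^2/m)$.
\end{proof}

\subsection{Implementation of the sampler}\label{ssec:sampler}

Step 3 takes time $O(J)$, so it remains to implement Step 2. We first arrange the constraints in a tree of small total length.

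\begin{lemma}\label{lem:tree}
In time $O(m^dJ)$, we can construct a tree on $\cI$, rooted at the null constraint and of depth at most $J+1$, and numbers $\sigma_i>0$ for $i\ne0$, with the following property. If $i^-$ denotes the parent of $i$, then
\[|g_i-g_{i^-}|\le\sigma_i\text{ on }\Theta,\qquad\text{and}\qquad\sum_i\sigma_i=O(m^{d-1}J^2).\]
\end{lemma}
\begin{proof}
Attach each edge constraint to the root. By Lemma~\ref{lem:multiscale}, we can take $\sigma_i$ to be a constant multiple of $J(\norm{z-z'}+1/m)$. By Proposition~\ref{prop:spanner}, these numbers sum to $O(m^{d-1}J^2)$.

Define the rank of $u\in U$ as the least $j\ge0$ with $u\in2^{-j}\Z^d$. Attach the points of rank $0$ to the root. Attach a point of rank $j\ge1$ to the point obtained by rounding it down to $2^{-(j-1)}\Z^d$, which lies in $U$ and has smaller rank. Since $\ip a{f^\theta}$ is bounded and $O(J)$-Lipschitz, we can take $\sigma_i=O(J2^{-j})$. There are $O(2^{jd})$ points of rank $j$, so these numbers also sum to $O(m^{d-1}J^2)$.
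\end{proof}

\begin{lemma}\label{lem:time}
The algorithm can be implemented exactly in expected time $O(m^{\bar d}J^4)$, excluding the cost of the $T$ draws from $\cD$.
\end{lemma}
\begin{proof}
\emph{Exact weights on demand.} For each coordinate of $\theta$, store its current value, the last round in which it changed, and its running sum up to that round. Any coordinate of $\sum_{s<t}\theta^s$ is then available in constant time. Since $g_i$ is affine and involves $O(J)$ coordinates, we can evaluate any one $G_i(t)$ in time $O(J)$.

\emph{Stale weights.} For each $i\ne0$, store a copy of $G_i(t)-G_{i^-}(t)$, initially $0$. Refresh it once every
\[\tau_i:=\Big\lceil\frac1{\beta\sigma_i(J+1)}\Big\rceil\]
rounds, at the start of the round. We keep a list of the refreshes due in each round. A copy is at most $\tau_i-1$ rounds old, so its error is at most $\frac1{J+1}$. Let $\widetilde G_i$ be the sum of the copies along the path from the root to $i$, with $\widetilde G_0=0$. Then $|\widetilde G_i-G_i(t)|\le1$ for all $i$ in every round. The total number of refreshes is at most
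\[\sum_i\frac T{\tau_i}\le\beta T(J+1)\sum_i\sigma_i=O(m^dJ^3).\]

\emph{Sampling from stale weights.} List $\cI$ in depth-first order, so that each subtree is an interval. A refresh multiplies the weights $\exp(\widetilde G_i)$ in one interval by a common factor. We keep these weights in a balanced binary segment tree. Each node stores a multiplier, and the weight of a leaf is the product of the multipliers on its root path. Each node also stores the total weight below it, omitting the multipliers of its proper ancestors.

An interval update changes $O(J)$ multipliers and totals. To sample, we descend from the root and choose each child in proportion to its total. Both operations take time $O(J)$.

\emph{Correction.} Draw $i$ with probability proportional to $\exp(\widetilde G_i)$, and accept it with probability $\exp(G_i(t)-\widetilde G_i-1)\in[e^{-2},1]$. Repeat until a draw is accepted. The result has distribution exactly $p^t$, and the expected number of trials is at most $e^2$.

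The refreshes take time $O(m^dJ^4)$, and the rounds take expected time $O(TJ)$.
\end{proof}

\begin{proposition}\label{prop:solver}
Let $\eps\in(0,1]$, and suppose that we can sample from $\cD$ in time $O(\log(2/\eps))$. In cases (C) and (B), we can estimate $\cost(\cD)$ to additive error $\eps$, with probability at least $0.9$, in time $O(\eps^{-\bar d}\log^{2\bar d+4}(2/\eps))$.
\end{proposition}
\begin{proof}
Let $m$ be the least power of two above $C\eps^{-1}\log^2(2/\eps)$, for a large constant $C$. Combine Lemmas~\ref{lem:game}, \ref{lem:accuracy} and~\ref{lem:time}, and stop the algorithm if it exceeds $20$ times the bound on its expected running time.
\end{proof}

\subsection{Testing via LDTC}\label{ssec:testing}

We run the solver on the empirical distribution $\hcD_n$ of $n$ samples. The next lemma is the usual chaining bound \cite{Dud69}, which follows quickly from Lemma~\ref{lem:multiscale}. Let
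\[n_d(\eps):=\begin{cases}\eps^{-2}&d=1,\\ \eps^{-2}\log^2(2/\eps)&d=2,\\ \eps^{-d}&d\ge3.\end{cases}\]

\begin{lemma}\label{lem:empirical}
There is a constant $C$ such that, for every distribution $\cD$ on $\Omega\times[q]$, every $\eps\in(0,1]$ and every $n\ge Cn_d(\eps)$,
\[\E\sup_{f\in\cL}\big|\E_{\hcD_n}f_y(v)-\E_\cD f_y(v)\big|\le\eps.\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:multiscale} with $m=O(1/\eps)$ large enough that replacing $f$ by $f^\theta$ changes the difference by at most $\eps/2$. Let $b_{j,c,i}$ be the mean of $\varphi_{j,c}(v)\mathbf 1[y=i]$ under $\cD$. Its empirical estimate has variance at most $b_{j,c,i}/n$, and $\sum_{c,i}b_{j,c,i}=1$ for each $j$. By Cauchy--Schwarz, the expected supremum over $\Theta$ is at most
\[\sum_{j\le J}\rho2^{-j}\sum_{c,i}\sqrt{b_{j,c,i}/n}=O\Big(n^{-1/2}\sum_{j\le J}2^{j(d/2-1)}\Big).\]
This is at most $\eps/2$ for large enough $C$.
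\end{proof}

\begin{theorem}\label{thm:test}
Fix $k\ge2$ and a norm. Let $d=k-1$, $0\le\eps_2<\eps_1\le1$ and $\eps=\eps_1-\eps_2$. There is an $(\eps_1,\eps_2)$-tolerant tester that uses $n=O(n_d(\eps))$ samples and runs in time
\[O\big(\eps^{-\bar d}\log^{2\bar d+4}(2/\eps)\big)=\tO(n).\]
\end{theorem}
\begin{proof}
Draw $n=\lceil Cn_d(\eps/50)\rceil$ samples. By Lemmas~\ref{lem:dual} and~\ref{lem:empirical} and Markov's inequality, $|\ldce(\hcD_n)-\ldce(\cD)|\le\eps/5$ with probability at least $0.9$. Apply Proposition~\ref{prop:solver} to $\hcD_n$ with accuracy $\eps/5$. With probability at least $0.8$, its output is within $2\eps/5$ of $\ldce(\cD)$. Accept if the output is at most $(\eps_1+\eps_2)/2$, and reject otherwise.
\end{proof}

\begin{corollary}\label{cor:w1}
Fix $d\ge2$, $q\ge2$ and a norm. Given $\lambda\in\Delta^q$ and distributions $\mu_1,\dots,\mu_q$, each supported on $n$ points of $[0,1]^d$, we can estimate $\inf_\nu\sum_y\lambda_yW_1(\mu_y,\nu)$ to additive error $n^{-1/d}$, with probability at least $0.9$, in time $\tO(n)$. The same holds for $W_1(\mu_1,\mu_2)$.

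If instead the $\mu_y$ are arbitrary and we have $n$ samples from each, then in time $\tO(n)$ we obtain, with probability at least $0.8$, error $O(n^{-1/d})$ for $d\ge3$ and $O(n^{-1/2}\log n)$ for $d=2$.
\end{corollary}
\begin{proof}
After computing prefix sums of the masses, we can sample in time $O(\log n)$. The first claim is then case (B) of Proposition~\ref{prop:solver} with $\eps=\frac12n^{-1/d}$. For the second claim, apply the first to the empirical distributions. By Lemma~\ref{lem:dual}, the sampling error is bounded by applying Lemma~\ref{lem:empirical} to each $\mu_y$, averaging with weights $\lambda_y$, and using Markov's inequality.
\end{proof}

\section{Sample complexity lower bound}\label{sec:lower}

In this section, we complete the proof of Theorem~\ref{thm:intro_test}. For $k=2$ and $\eps_1\le\frac12$, Lemma 1 of \cite{HJTY24} shows that $\Omega((\eps_1-\eps_2)^{-2})$ samples are necessary. For larger $k$ we use the following pair of priors.

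\begin{lemma}\label{lem:priors}
For each integer $K\ge2$, there are distributions $\pi_0,\pi_1$ on $[-\frac1{2k},\frac1{2k}]$ whose first $2K$ moments agree, and which satisfy $\E_{\pi_1}|b|=\Omega(K^{-2})$ and $\E_{\pi_0}|b|=O(K^{-3}\log K)$.
\end{lemma}
\begin{proof}
Let $t=1/K$. For every polynomial $P$ of degree at most $K$, Lagrange interpolation gives
\[P(t^2)=\sum_{j=0}^Kc_jP(j^2),\qquad c_j:=\prod_{0\le i\le K,\ i\ne j}\frac{t^2-i^2}{j^2-i^2}.\]
We have $c_0>0$, and for $j\ge1$,
\[|c_j|\le\frac{t^2(K!)^2/j^2}{(K-j)!\,(K+j)!/2}\le\frac{2t^2}{j^2}.\]
Consider the measures $\sum_{c_j>0}c_j\delta_j$ and $\delta_t+\sum_{c_j<0}|c_j|\delta_j$. They have the same total mass, which lies in $[1,2]$, and the same even moments up to order $2K$. Their first moments are at most $2t^2(1+\ln K)$ and at least $t$, respectively. To obtain $\pi_0$ and $\pi_1$, normalize them, attach a uniformly random sign, and divide the variable by $2kK$.
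\end{proof}

\begin{theorem}\label{thm:lower}
Fix $k\ge3$, a norm and a constant $C>1$, and let $d=k-1$. For all small enough $\eps$, every $(\eps,\eps/C)$-tolerant tester uses $\Omega(\eps^{-d}/\log^{2d}(1/\eps))$ samples.
\end{theorem}
\begin{proof}
Let $K=\lceil\ln(1/\eps)\rceil$ and $r=C_1K^2\eps$, for a large constant $C_1$. From a scaled grid, choose $N$ pairs $(z_j,z_j')$ of points of $\Delta^k$, with $N$ of order $r^{-d}$. We require that all coordinates are at least $\frac1{2k}$, that the $2N$ points are at mutual distance at least $2r$, and that $\norm{z_j-z_j'}=O(r)$.

For $b\in[-\frac1{2k},\frac1{2k}]^N$, define $\cD_b$ as follows. The prediction is uniform on the $2N$ points. The outcome has law $z_j+b_j(e_1-e_2)$ at $z_j$, and law $z_j'-b_j(e_1-e_2)$ at $z_j'$. We claim that $\ldce(\cD_b)$ is within constant factors of $rA$, where $A:=\frac1N\sum_j|b_j|$.

For the upper bound, exchange mass $|b_j|/(2N)$ of outcome $1$ for the same mass of outcome $2$ within the $j$th pair. The result is calibrated, and the cost is $O(rA)$. For the lower bound, let
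\[\psi(v):=\sum_j\operatorname{sign}(b_j)\Big(\max(0,r-\norm{v-z_j})-\max(0,r-\norm{v-z_j'})\Big).\]
The function $h(v,y):=\psi(v)(\mathbf 1[y=1]-v_1)$ is $O(1)$-Lipschitz in $v$. Its mean is $rA$ under $\cD_b$, and is $0$ under every calibrated distribution. Hence $\ldce(\cD_b)=\Omega(rA)$, which proves the claim.

Now draw the $b_j$ independently, either all from $\pi_0$ or all from $\pi_1$. By Chebyshev's inequality, $A$ is within $K^{-3}$ of its mean with probability $1-o(1)$. Under $\pi_1$, we then have $\ldce(\cD_b)\ge\eps$ if $C_1$ is large enough. Under $\pi_0$, we have $\ldce(\cD_b)=O(\eps\log K/K)\le\eps/C$ for small $\eps$. So a tester distinguishes the two priors with advantage $\frac13-o(1)$.

Suppose that $n\le N$. The predictions have the same law under both priors. The probability that some pair receives more than $2K$ samples is at most $N/(2K+1)!=o(1)$. Condition on any sequence of predictions for which this does not happen. Under either prior, outcomes at different pairs are then independent. Given $b_j$, each pattern of outcomes at pair $j$ has a probability that is a polynomial in $b_j$ of degree at most $2K$. By Lemma~\ref{lem:priors}, the outcomes have the same conditional law under both priors. The total variation distance between the two experiments is therefore $o(1)$, a contradiction.
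\end{proof}

\end{document}
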